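# What Information Can Independent Supervisors Share?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a plant consists of components with no events in common, one expects its smallest supervisor to be the product of the smallest supervisors of the components. We show that this can fail almost completely. For infinitely many $p$ there is a fully observed plant with $O(p)$ states and events, and a strongly connected closed loop, for which every control equivalent supervisor has $\Omega(p/\log^4p)$ states, while two independent copies can be supervised together with $p$ states. For terminating plants we determine all possible patterns of sharing. Up to a constant factor per plant, the minimum supervisor sizes of the subsets of $N$ independent plants are exactly the monotone submultiplicative set functions. Consequently, supervisor memory is not an entropy, even up to a constant factor. The product rule does hold exactly, under full or partial observation, when every component but one is resettable, meaning that any two of its closed-loop states return to the initial state along strings with the same observation. All supervisors are non-marking.

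## I. Introduction

Supervisory control theory [1] produces supervisors that are correct but often too large to understand. Supervisor reduction looks for a small supervisor with the same closed-loop behavior. Vaz and Wonham [2] based it on control covers, which are close to the closed covers of Paull and Unger [3]. Su and Wonham [4] gave a polynomial-time reduction algorithm and showed that exact minimization is NP-hard, and their method underlies supervisor localization [5]. Su [6] extended the theory to partial observation and asked what information determines the reduction rate. His answer compares equivalent supervisors of one plant: finer enabling, disabling and marking information permits a minimum cover that is no larger.

Large plants are built from components, so a theory of the reduction rate should also say how the rate composes. The most favorable case is that of *independent* components, which have disjoint alphabets and separate requirements. The history of one component then says nothing about another. If the plants allow all strings and are fully observed, the Myhill–Nerode theorem shows that the minimum sizes multiply. Reduction, however, exploits the strings that a plant cannot generate, and that argument no longer applies. This raises two questions. **Q1:** is it optimal, or nearly so, to reduce the supervisors of independent components separately? **Q2:** what laws relate the minimum supervisor sizes of different collections of components?

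We answer **Q1** affirmatively for resettable components, under full or partial observation (Theorem 1). Our first main result shows that the ability to return to the initial state is not enough. Two copies of a reversible plant can be supervised with essentially the memory of one, over executions of unbounded length (Theorem 2). This plant has a growing alphabet and is obtained by the probabilistic method. Our second main result answers **Q2** for arbitrary plants. Monotonicity and submultiplicativity are the only laws, up to a factor of at most 9 per component, and terminating plants realize every such law-abiding pattern (Theorem 3).

The closest earlier work concerns direct sums in complexity theory. When each component makes one observation and then requires a decision, the problem is essentially graph coloring. Treating two components together then saves at most a factor logarithmic in the number of states [7], [8]. In Theorem 2 the factor saved is almost the whole number of states. Rao and Sinha [9] proved a direct-sum theorem for the average memory of read-once branching programs, with a loss equal to the input length. Wang [10] proved one for deterministic approximate counting. For search problems with many correct answers, the bounds for missing item finding [11] imply savings, but a control decision has only one correct answer.

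Memory is also shared in catalytic branching programs [12], and Drucker [13] showed that all monotone subadditive functions arise approximately as joint decision-tree costs. In both works the tasks read a *common* input. We use Drucker's representation of a subadditive function by one resource for each subset. To our knowledge, neither Theorem 2 nor Theorem 3 was known for independent inputs.

Section II contains preliminaries. Section III proves the product rule. Sections IV and V treat reversible and terminating plants, respectively, and Section VI concludes.

## II. Preliminaries on supervisor reduction

We use the setting of [6]. A *plant* $G$ is a deterministic finite automaton with a partial transition function over an alphabet $\Sigma=\Sigma_c\dot\cup\Sigma_{uc}=\Sigma_o\dot\cup\Sigma_{uo}$. Its closed behavior is $L(G)$. We write $P_o$ for the natural projection onto $\Sigma_o^*$, and $\|$ for the reachable synchronous product. In any automaton, $z\cdot s$ is the state reached from $z$ by the string $s$.

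A *feasible supervisor* is a deterministic finite automaton over $\Sigma$ in which every uncontrollable event is defined at every state and every unobservable transition is a selfloop. All its states are marked, so marking is left to the plant. Thus $S$ and $Q$ are *control equivalent* if $L(G\|S)=L(G\|Q)$.

A *module* is a pair $M=(G,S)$ of a plant and a feasible supervisor. Let $\mu(M)$ be the least number of states of a feasible supervisor control equivalent to $S$. Let $Z$ be the state set of the *closed loop* $G\|S$, with initial state $z_0$. For $z\in Z$, let $En(z)$ be the set of events defined at $z$ in the closed loop. Let $D(z)\subseteq\Sigma_c$ be the set of events allowed there by $G$ but not by $S$. For $C\subseteq Z$, put $C\cdot\sigma=\{z\cdot\sigma\mid z\in C,\ \sigma\in En(z)\}$.

**Definition 1.** A *control cover* of $M$ is a family of nonempty subsets of $Z$, called *cells*, such that

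1. $z_0$ lies in some cell;
2. $En(z)\cap D(z')=\varnothing$ whenever $z,z'$ lie in a common cell;
3. for each cell $C$ and event $\sigma$, the set $C\cdot\sigma$ is contained in a cell, and in $C$ itself if $\sigma$ is unobservable. $\Box$

By reachability the cells cover $Z$. The next lemma is a version of the quotient theorems of [2], [4], [6], stated on the closed loop.

**Lemma 1.** $\mu(M)$ is the least number of cells in a control cover of $M$. $\Box$

Proof: Let $Q$ be control equivalent to $S$, with initial state $q_0$. The nonempty sets $\{z_0\cdot s\mid s\in L(G\|S),\ q_0\cdot s=q\}$, one for each state $q$, form a control cover.

Conversely, take the cells of a control cover as states, and start in a cell containing $z_0$. At $C$, enable $\Sigma_{uc}\cup\bigcup_{z\in C}En(z)$. Let an enabled event $\sigma$ lead to a cell containing $C\cdot\sigma$, chosen to be $C$ if $\sigma$ is unobservable. The closed-loop state always lies in the current cell, so condition 2 gives control equivalence. $\blacksquare$

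Modules are *independent* if their alphabets are pairwise disjoint. For two such modules put $M_1\|M_2=(G_1\|G_2,\,S_1\|S_2)$. Given independent modules $M_1,\dots,M_N$ and $I\subseteq[N]=\{1,\dots,N\}$, let $\mu(I)$ be the value of $\mu$ on the product of the $M_i$ with $i\in I$. Put $\mu(\varnothing)=1$. A supervisor for a collection yields one for any subcollection by deleting events, and supervisors for disjoint collections can be run in parallel. Hence
$$\mu(I)\le\mu(I\cup J)\le\mu(I)\,\mu(J).\tag{1}$$

**Definition 2.** A module is *reversible* if its closed loop is strongly connected. It is *resettable* if for all $z,z'\in Z$ there are strings $u,u'$ with $P_o(u)=P_o(u')$ and $z\cdot u=z'\cdot u'=z_0$. It is *terminating* if $L(G)$ is finite. $\Box$

Every resettable module is reversible. As an illustration, consider a fully observed counter modulo $n$ with an uncontrollable increment and an uncontrollable reset. Give it a controllable selfloop that is possible everywhere but permitted only at $0$. This module is resettable. Suitable increments distinguish any two states, so all cells are singletons and $\mu=n$.

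## III. Information that cannot be shared

**Theorem 1.** If $M_1,\dots,M_N$ are independent and $M_2,\dots,M_N$ are resettable, then $\mu([N])=\mu(M_1)\cdots\mu(M_N)$. $\Box$

Proof: By induction and (1), it suffices to prove the lower bound for $N=2$. Let $Q$ be a feasible supervisor control equivalent to $S_1\|S_2$. Write $z$ and $y$ for closed-loop states of $M_1$ and $M_2$. For a state $q$ of $Q$, define the *fiber*
$$F(q,y)=\{z\mid\text{some closed-loop string leads simultaneously to }q,\ z\text{ and }y\}.$$
Suppose $F(q,y)\ne\varnothing$, and let $u$ be a string of $M_2$ defined at $y$. By independence,
$$F(q,y)\subseteq F(q\cdot u,\,y\cdot u).\tag{2}$$
For an event $\sigma$ of $M_1$ we have $F(q,y)\cdot\sigma\subseteq F(q\cdot\sigma,y)$ whenever the left side is nonempty. It follows that the fibers that are maximal under inclusion form a control cover of $M_1$. There are therefore at least $\mu(M_1)$ of them.

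For a maximal fiber $C$, let $Q_C=\{q\mid F(q,y)=C\text{ for some }y\}$. These sets are pairwise disjoint. Indeed, suppose that $F(q,y)=C$ and $F(q,y')=C'$ are both maximal. Choose $u,u'$ for $y,y'$ as in Definition 2. Feasibility gives $q\cdot u=q\cdot u'$. By (2), a single fiber then contains $C\cup C'$, so $C=C'$.

Now fix $C$, and put $Y_q=\{y\mid F(q,y)=C\}$ for $q\in Q_C$. By (2) and maximality, $Y_q\cdot\sigma\subseteq Y_{q\cdot\sigma}$ for each event $\sigma$ of $M_2$ for which the left side is nonempty. Since $M_2$ is reversible, some $Y_q$ contains its initial state. The decisions of $Q$ at $q$ are correct for all $y\in Y_q$. Thus the sets $Y_q$ form a control cover of $M_2$, and $|Q_C|\ge\mu(M_2)$. Summing over $C$ completes the proof. $\blacksquare$

Theorem 1 shows that nothing is lost by minimizing resettable components separately. Reversibility alone would give the bound on each $|Q_C|$. The stronger hypothesis was needed only to make the sets $Q_C$ disjoint. We show next that they can overlap almost completely.

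## IV. Information that reversible plants can share

Our plant moves by translations inside a set $A\subseteq\mathbb Z_p$, and its supervisor must distinguish two adjacent positions. We choose $A$ to omit one particular difference. This allows the decisions for two copies to be read from a single linear combination of their positions. In other respects $A$ looks random, and we shall see that this makes a single copy almost irreducible.

Let $p\equiv1\pmod 4$ be a sufficiently large prime, and choose $r\in\mathbb Z_p$ with $r^2=-1$. Put
$$\eta=\tfrac1{100},\qquad k=\lceil8\eta^{-2}\ln p\rceil,\qquad\lambda=\lceil18k^4/\eta\rceil,\qquad\Lambda=1000\lambda.$$
Thus $\Lambda=O(\log^4p)$. Estimates of the following type are known for uniformly random sets [14]. We need one for a set with a missing difference.

**Lemma 2.** There is $A\subseteq\mathbb Z_p$ with $A\cap(A+r)=\varnothing$ and the following properties. Let $(B,\beta)$ be either $(A,\frac14)$ or $(A\cap(A-e),\frac1{16})$ with $e\notin\{0,\pm r\}$. Then

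- (a) $|B|/p$ is within $\eta$ of $\beta$;
- (b) if $|T|\ge\lambda$, then $|(z+T)\cap B|/|T|$ is within $\eta$ of $\beta$ for all but at most $2\lambda$ points $z\in\mathbb Z_p$. $\Box$

Proof: Choose independent fair bits $(\xi_z)_{z\in\mathbb Z_p}$, and let $A=\{z\mid\xi_z=1,\ \xi_{z+r}=0\}$. Then $A\cap(A+r)=\varnothing$. The event $z\in B$ has probability $\beta$. It depends only on the bits in $z+O$, where $O=\{0,r\}$ or $O=\{0,r,e,e+r\}$, respectively. In both cases $|O-O|\le9$.

Call $(z_1,\dots,z_k,t_1,\dots,t_k)$ *spread* if no two of the $k^2$ sums $z_a+t_b$ differ by an element of $O-O$. For a spread tuple, the events $z_a+t_b\in B$ are independent. By Hoeffding's inequality, their frequency differs from $\beta$ by more than $\eta/2$ with probability at most $2\exp(-\eta^2k^2/2)\le2p^{-4k}$. There are at most $p^{2k+1}$ choices of $B$ and the tuple. We can therefore fix $A$ so that no such deviation occurs.

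Let $|W|,|T|\ge\lambda$, and sample the $z_a$ from $W$ and the $t_b$ from $T$, uniformly and independently. The tuple fails to be spread with probability at most $9k^4/\lambda\le\eta/2$. Taking expectations shows that the proportion of $(z,t)\in W\times T$ with $z+t\in B$ is within $\eta$ of $\beta$.

The choice $W=T=\mathbb Z_p$ gives (a). If $\lambda$ points violated (b) in the same direction, they would form a set $W$ contradicting this estimate. $\blacksquare$

Fix such an $A$. The next lemma says that few translates of a set can look alike on $A$. We use the Cauchy–Davenport theorem [15]: for nonempty $E\subseteq\mathbb Z_p$, the $j$-fold sumset $jE$ satisfies $|jE|\ge\min\{p,\ j(|E|-1)+1\}$.

**Lemma 3.** Let $X,C\subseteq\mathbb Z_p$, with $\min\{|X|,p-|X|\}\ge4000\Lambda$. Then the set
$$T=\{s\in\mathbb Z_p\mid\ |C\,\triangle\,((X+s)\cap A)|\le\Lambda\}$$
has fewer than $4000\Lambda$ elements. $\Box$

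Proof: Suppose otherwise, and let $\chi$ be the indicator function of $X$. For any $t,u\in T$, at most $2\Lambda$ points $y\in A$ satisfy $\chi(y-t)\ne\chi(y-u)$.

Fix $s,s'\in T$ with $e=s-s'\notin\{0,\pm r\}$, and let $Y=\{x\mid\chi(x)\ne\chi(x+e)\}$. For $x\in Y$ and $t,u\in T$, put
$$y_1=x+t,\qquad y_2=x+t-u+s,\qquad y_3=x+e+t.$$
Consider the four points
$$x=y_1-t,\qquad y_1-u=y_2-s,\qquad y_2-s'=y_3-u,\qquad y_3-t=x+e.$$
The value of $\chi$ changes between some two consecutive points. So for fixed $t,u$, at most $6\Lambda$ points $x\in Y$ have $y_1,y_2,y_3\in A$.

Apply Lemma 2(b) to $A\cap(A-e)$ and $T$. On average over $t$, at least $(|Y|-2\lambda)/20$ points $x\in Y$ have $y_1,y_3\in A$. Now fix $t$, and apply Lemma 2(b) to $A$ and $-T$. All but $2\lambda$ of these points have $y_2\in A$ for at least a fifth of the $u\in T$. Therefore
$$6\Lambda\ge\frac15\left(\frac{|Y|-2\lambda}{20}-2\lambda\right),$$
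which gives $|Y|\le700\Lambda$.

Let $E=\{e\mid\ |X\triangle(X+e)|\le700\Lambda\}$. We have shown that $|E|\ge|T|-2$. Replacing $X$ by its complement does not change $E$, so assume that $\nu=|X|\le p/2$. Put $j=\lfloor\nu/(1400\Lambda)\rfloor\ge\nu/(2800\Lambda)$.

By the triangle inequality, each $e\in jE$ has $|X\triangle(X+e)|\le\nu/2$, and hence $|X\cap(X+e)|\ge3\nu/4$. Since $\sum_e|X\cap(X+e)|=\nu^2$, we obtain $|jE|\le4\nu/3<p$. Cauchy–Davenport now gives $|E|-1<4\nu/(3j)<3734\Lambda$. This contradicts $|E|\ge4000\Lambda-2$. $\blacksquare$

We now define the module. Since $1\notin\{0,\pm r\}$, Lemma 2(a) provides $\alpha$ with $\alpha,\alpha+1\in A$. The plant has state set $A\cup\{\bot\}$, and $\alpha$ is its initial and only marked state. All events are observable.

- For each $t\in\mathbb Z_p$, an uncontrollable event $\sigma_t$ takes $z\in A$ to $z+t$, provided that $z+t\in A$.
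- A controllable event $c$ is a selfloop at $\alpha$ and takes $\alpha+1$ to the dead state $\bot$. It is undefined elsewhere.

The supervisor tracks the position and disables $c$ at $\alpha+1$. This is the least restrictive nonblocking control. Call the resulting module $M$. Its closed loop has state set $A$ and is strongly connected.

**Theorem 2.** For every sufficiently large prime $p\equiv1\pmod4$, the fully observed reversible module $M$, which has $p+1$ events, and an independent copy $M'$ satisfy
$$\mu(M)=\mu(M')=\Omega(p/\log^4p),\qquad\mu(M\|M')\le p.\qquad\Box$$

Proof: 1. *The joint supervisor.* Let $z,z'\in A$ be the positions of the two copies. The supervisor stores $q=z+rz'\in\mathbb Z_p$. It updates $q$ by adding $t$ on $\sigma_t$ and $rt$ on $\sigma'_t$. It enables $c$, as a selfloop, exactly when $q\in\alpha+rA$, and enables $c'$ exactly when $q\in A+r\alpha$.

If $z=\alpha$, then $c$ is enabled. If $z=\alpha+1$ and $q=\alpha+ry$ with $y\in A$, then $z'=y+r$, which is impossible. So $c$ is disabled when $z=\alpha+1$.

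If $z'=\alpha$, then $c'$ is enabled. If $z'=\alpha+1$ and $q=y+r\alpha$ with $y\in A$, then $y=z+r$, which is again impossible. Hence $\mu(M\|M')\le p$.

2. *A potential function.* Suppose that $M$ has a control cover $\mathcal C$ with $m\le p/(20000\Lambda)$ cells. We record three facts.

- (i) For each cell $C$ and each $t$, the set $(C+t)\cap A$ is contained in a cell.
- (ii) Each cell omits at least $p/40$ points of $A$. Indeed, a cell cannot contain both $z$ and $z+1$, because by (i) some cell would then contain $\alpha$ and $\alpha+1$. The set $A$ contains at least $p/20$ such pairs, and each point lies in at most two of them.
- (iii) Some cell has at least $|A|/m\ge4800\Lambda$ points.

Repeated translation merges cells, but it also discards the points that leave $A$. We therefore follow an arbitrary set whose translates almost fit into cells. Potential arguments on growing cells appear for approximate counting in [10], where no points are discarded.

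Write $A_s=A-s$, and let $\mathbb E$ denote an average over $\mathbb Z_p$. For $X\subseteq\mathbb Z_p$, define
$$d_s(X)=\min_{C\in\mathcal C}|(X\cap A_s)\setminus(C-s)|,\qquad h(X)=\mathbb E_s\,d_s(X),\qquad\Phi(X)=|X|-100\,h(X).$$
Choose $X$ to maximize $\Phi$, and write $h=h(X)$.

By (i), every cell $C$ has $h(C)=0$. So (iii) gives $|X|\ge\Phi(X)\ge4800\Lambda$, and also $h\le p/100$. By (ii), $h\ge p/40-(p-|X|)$. Thus $p-|X|\ge0.015p\ge4000\Lambda$, and Lemma 3 applies to $X$.

For each $s$, choose a cell $C_s$ attaining $d_s(X)$, and put
$$U_s=C_s-s\subseteq A_s,\qquad H_s=(X\cap A_s)\setminus U_s.$$
Then $\mathbb E_s|H_s|=h$. Choose $V_s\subseteq U_s\setminus X$ of size $\min\{\Lambda,|U_s\setminus X|\}$, and define
$$X_s=(X\setminus H_s)\cup V_s.$$
We shall show that $\mathbb E_s\Phi(X_s)>\Phi(X)$.

3. *The gain in size.* We have $|C_s\triangle((X+s)\cap A)|=|H_s|+|U_s\setminus X|$. By Lemma 3, this quantity is at most $\Lambda$ for fewer than $4000\Lambda m\le p/5$ values of $s$. For all other $s$, we have $|H_s|+|V_s|\ge\Lambda$. Hence $\mathbb E_s|V_s|\ge0.8\Lambda-h$, and
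$$\mathbb E_s|X_s|\ge|X|+800\lambda-2h.\tag{3}$$

4. *The contraction of $h$.* Fix $t\in\mathbb Z_p$. For each $s$, fact (i) provides a cell $C$ with $U_s\cap A_t\subseteq C-t$. Choose one such cell for each $s$, and partition $\mathbb Z_p$ into at most $m$ classes according to this choice. For a class $T$, put
$$W_T=(X\cap A_t)\setminus\bigcup_{s\in T}U_s.$$
Using the cell of $T$ in the definition of $d_t$, we obtain
$$d_t(X_s)\le|W_T\setminus A_s|\quad(s\in T),\qquad\quad d_t(X_s)\le|W_T|+\Lambda\quad(s\in\mathbb Z_p).\tag{4}$$
The second inequality follows from $X_s\subseteq X\cup V_s$. For the first, an uncovered point of $X_s\cap A_t$ lies outside $U_s$, hence outside $V_s$. It therefore lies in $W_T$ and in $X\setminus H_s$. It cannot lie in $A_s$, because it would then belong to $H_s$.

Call $T$ *large* if $|T|\ge\lambda$. If $z\in W_T\cap A_s$ and $s\in T$, then $z\in H_s\cap A_t$. For large $T$, Lemma 2(b) shows that all but $2\lambda$ points $z$ lie in $A_s$ for at least $0.24|T|$ values $s\in T$. Writing $\Gamma_T=\sum_{s\in T}|H_s\cap A_t|$, we conclude that
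$$|W_T|\le\frac{\Gamma_T}{0.24|T|}+2\lambda,\qquad\sum_{s\in T}|W_T\setminus A_s|\le\frac{0.76}{0.24}\,\Gamma_T+2\lambda|T|.\tag{5}$$

Let $\gamma_t=\mathbb E_s|H_s\cap A_t|$. The classes that are not large contain at most $m\lambda\le p/1000$ elements in total. So some large class $T^*$ has $\Gamma_{T^*}/|T^*|\le2\gamma_t$, and (5) gives $|W_{T^*}|\le9\gamma_t+2\lambda$.

For $s$ in a large class, use the first inequality of (4). For the remaining $s$, use the second with $T^*$. Together with (5), this gives
$$\mathbb E_s\,d_t(X_s)\le\frac{19}{6}\gamma_t+2\lambda+\frac{9\gamma_t+\Lambda}{1000}\le3.2\,\gamma_t+3\lambda.$$
Each point lies in $A_t$ for exactly $|A|$ values of $t$, so $\mathbb E_t\gamma_t=h|A|/p\le0.26h$. Averaging over $t$ yields
$$\mathbb E_s\,h(X_s)\le0.9h+3\lambda.\tag{6}$$

5. *Conclusion.* By (3) and (6),
$$\mathbb E_s\Phi(X_s)\ge|X|-92h+500\lambda>\Phi(X).$$
This contradicts the choice of $X$. By Lemma 1, $\mu(M)>p/(20000\Lambda)$. $\blacksquare$

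Separate minimization of $M$ and $M'$ thus gives $p^{2-o(1)}$ states, where $p$ suffice. The saving is not visible in the control covers of the individual modules, as the next result shows.

**Corollary 1.** Obtain $\widehat M$ from $M'$ by adding an observable uncontrollable event that takes every position to $\alpha$. Then $\widehat M$ and $M'$ have exactly the same control covers, but $\mu(M\|\widehat M)=\Omega(p^2/\log^8p)$. $\Box$

Proof: The new event is never disabled, and it maps every cell to $\{\alpha\}$. It therefore adds no constraint in Definition 1. Since $\widehat M$ is resettable, Theorems 1 and 2 give the bound. $\blacksquare$

The two theorems also determine all possible growth exponents for a pair of reversible modules.

**Corollary 2.** Let $h_1,h_2>0$. There is a sequence of pairs of independent reversible modules, with a parameter $n\to\infty$, satisfying
$$\mu(M_1)=n^{h_1+o(1)},\qquad\mu(M_2)=n^{h_2+o(1)},\qquad\mu(M_1\|M_2)=n^{h_{12}+o(1)}$$
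if and only if $\max\{h_1,h_2\}\le h_{12}\le h_1+h_2$. $\Box$

Proof: Necessity is (1). For sufficiency, let $s=h_1+h_2-h_{12}$, so that $0\le s\le\min\{h_1,h_2\}$. If $s>0$, take $n=p^{1/s}$. Compose $M$ and $M'$ with independent resettable counters modulo $\lceil n^{h_1-s}\rceil$ and $\lceil n^{h_2-s}\rceil$, respectively. Theorems 1 and 2 give the three sizes. If $s=0$, use the counters alone. $\blacksquare$

## V. Information that terminating plants can share

Terminating plants can share memory in groups of any size. Consider a plant that produces a bounded number of events $a$ and $b$. Its supervisor must distinguish a *slow* run, in which each $b$ follows a long block of $a$'s, from a *fast* run, which contains many $b$'s. One plant needs a counter for this purpose. Several plants can use a common counter and a small flag each, much as pages share the hand in the clock replacement algorithm [16].

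To prescribe which groups can share, we let each plant pose this problem several times, at very different scales. The following lemma will show that counters at different scales cannot be combined.

**Lemma 4.** Let $n_1,\dots,n_d$ and $L_1,\dots,L_d$ be positive integers. Let $Q$ be a deterministic automaton with at most $n_1\cdots n_d$ states, in which the events $a_1,b_1,\dots,a_d,b_d$ are defined everywhere.

Call a string over these events *paced* if its projection onto each $\{a_k,b_k\}$ lies in $(a_k^{L_k}b_k)^*$. Call a state *$k$-cheap* if it has a loop that uses only events of index at least $k$, contains $b_k$, and contains at most $n_k$ events of index $k$.

Then from every state some paced string passes through a state that is $k$-cheap for some $k$. $\Box$

Proof: Suppose that this fails from $q_0$. Let $Q_k$ be the set of states reached from $q_0$ by prefixes of paced strings that have no unfinished block of index at least $k$. No state of $Q_k$ is cheap for any index. A *$k$-component* is a strongly connected component of $Q$ under the events of index at least $k$.

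We prove the following by downward induction on $k$. From each $q\in Q_k$, some paced string using indices at least $k$ leads to a state whose $k$-component has at least $n_k\cdots n_d$ states, and strictly more if $k\le d$. For $k=d+1$ the empty string works.

Let $k\le d$ and $q\in Q_k$. Feed in the events of $a_k^{L_k}b_k\,a_k^{L_k}b_k\cdots$ one at a time. After each event the state lies in $Q_{k+1}$, and we insert the string supplied by the induction hypothesis. Let $q_\tau$ be the state after the $\tau$-th insertion. Its $(k+1)$-component $E_\tau$ has at least $n_{k+1}\cdots n_d$ states.

There are positive multiples $s<t$ of $L_k+1$ with $q_s=q_t$. The string read from $q$ to $q_t$ is paced. Regard
$$E_s\to E_{s+1}\to\cdots\to E_t=E_s$$
as a closed walk in a directed graph whose vertices are components. Each arc uses one event of index $k$, and the last arc uses $b_k$.

This walk contains a simple cycle through its last arc, say with $\nu$ vertices. Within each component we can move using higher indices only. So the cycle yields a loop at $q_t$ with exactly $\nu$ events of index $k$, one of them $b_k$. Since $q_t$ is not $k$-cheap, $\nu>n_k$. The $\nu$ components are disjoint and lie in the $k$-component of $q_t$, which completes the induction.

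The case $k=1$, with $q=q_0$, contradicts the bound on the size of $Q$. $\blacksquare$

**Theorem 3.** Let $f$ map the subsets of $[N]$ to positive integers, with $f(\varnothing)=1$ and
$$f(I)\le f(I\cup J)\le f(I)f(J)\qquad\text{for all }I,J\subseteq[N].$$
There are independent, fully observed, terminating modules $M_1,\dots,M_N$, each with one controllable event, such that
$$f(I)<\mu(I)\le9^{|I|}f(I)\qquad\text{for every nonempty }I\subseteq[N].\qquad\Box$$

Proof: 1. *The modules.* List the nonempty subsets of $[N]$ as $J_1,J_2,\dots$. Put $K=f([N])$ and $B=2K(3NK+1)^N$. Define
$$n_j=f(J_j),\qquad L_j=2|J_j|n_j+1,\qquad R_j=B\Big(N2^N+\sum_{j'<j}R_{j'}\Big),\qquad\ell_j=2n_jR_j.$$

Plant $i$ has a *phase* $j$ for each $j$ with $i\in J_j$, with uncontrollable events $a_{ij},b_{ij}$. A *run* of plant $i$ is a concatenation, in increasing order of its phases, of strings $w_j\in\{a_{ij},b_{ij}\}^*$ with $|w_j|\le\ell_j$.

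A run is *slow* if every $w_j$ lies in $(a_{ij}^{L_j}b_{ij})^*$. It is *fast* if every $w_j$ contains at least $R_j$ occurrences of $b_{ij}$. No run is both, because $\ell_j/(L_j+1)<R_j$.

The plant generates all runs. After a slow or fast run it can also execute a controllable event $c_i$, and then stops. The supervisor $S_i$ enables $c_i$ after slow runs and disables it after fast runs.

2. *The upper bound.* Let $I=J_j$. The supervisor ignores all phases other than $j$. It counts all events $a_{ij}$, $i\in I$, in one counter modulo $L_j$ that starts at zero. A *tick* occurs whenever the counter returns to zero.

For each $i\in I$ it also keeps a flag, which is *waiting*, *ready* or *caught*, and is initially waiting. A tick turns every waiting flag into ready. The event $b_{ij}$ turns flag $i$ from ready into waiting, or from waiting into caught. A caught flag never changes. The event $c_i$ is enabled exactly when flag $i$ is not caught.

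In a slow run, each $b_{ij}$ follows a block of $L_j$ events $a_{ij}$, during which a tick occurs. So flag $i$ is never caught. In a fast run, the flag can avoid being caught only if at least $R_j$ ticks occur. But the total number of ticks is at most $|I|\ell_j/L_j<R_j$. The supervisor is therefore control equivalent, and its size is
$$L_j3^{|I|}\le3|I|\,3^{|I|}f(I)\le9^{|I|}f(I).$$

3. *A slow execution.* Suppose that a control equivalent supervisor $Q$ for $I$ has at most $f(I)$ states. All events $a_{ij},b_{ij}$ are defined everywhere in $Q$, since they are uncontrollable. We build a string $w$ in rounds. Each plant in $I$ has a current phase, initially its first.

In a round, let $j_1<\dots<j_d$ be the distinct current phases, and choose one plant $i_k$ whose current phase is $j_k$. The sets $J_{j_k}$ cover $I$, so
$$n_{j_1}\cdots n_{j_d}\ge f(I)\ge|Q|.$$
Apply Lemma 4 at the current state of $Q$. Use the events $a_{i_kj_k},b_{i_kj_k}$ as those of index $k$, with parameters $n_{j_k},L_{j_k}$. This gives a paced string through a $k$-cheap state, together with a loop at that state.

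Both strings can be taken to have length at most $B$. For the paced string, follow a shortest path to the cheap state in the product of $Q$ with the $d$ block counters, and then finish the blocks. Since $L_j\le3NK$ and $d\le N$, each part has length at most $K(3NK+1)^N$. For the loop, shorten each segment over higher indices to fewer than $K$ events. Its length is then at most $K(K+1)\le B$.

Append the paced string to $w$. Record the position of the cheap state and its loop under the label $(i_k,j_k)$, and advance plant $i_k$ to its next phase. Stop when some plant $i$ has no next phase. This takes at most $N2^N$ rounds. At that point, a loop labelled $(i,j)$ has been recorded for every phase $j$ of plant $i$.

4. *A fast execution with the same endpoint.* Obtain $w'$ from $w$ by inserting $R_j$ copies of the loop labelled $(i,j)$ at its recorded position, for every phase $j$ of $i$. The strings $w$ and $w'$ lead to the same state of $Q$.

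We check that their projections onto every plant are runs. The order of phases is respected, because each loop uses only phases that were current in its round. Now count the events of a given phase $j$ of a given plant in $w'$.

- The string $w$ contributes at most $N2^NB$.
- The inserted loops labelled $(i,j')$ with $j'<j$ contribute at most $B\sum_{j'<j}R_{j'}$.
- The inserted loops labelled $(i,j)$, if there are any, contribute at most $n_jR_j$.
- The inserted loops labelled $(i,j')$ with $j'>j$ contribute nothing.

The total is at most $R_j+n_jR_j\le\ell_j$. Thus $w$ and $w'$ both belong to the closed-loop behavior.

The run of plant $i$ in $w$ is slow. Its run in $w'$ is fast, because each loop labelled $(i,j)$ contains $b_{ij}$. So $Q$ must both enable and disable $c_i$ at the same state, a contradiction. $\blacksquare$

Together with (1), Theorem 3 answers **Q2**. The memory profiles $I\mapsto\log_2\mu(I)$ are exactly the monotone subadditive functions vanishing at $\varnothing$, up to a bounded number of bits per module. For fixed $N$, the plants can be built with a number of states polynomial in $f([N])$, by tracking the phase and the relevant counts.

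For example, taking $f(I)=n$ for all nonempty $I$ gives $N$ plants that each need more than $n$ states and together need at most $9^Nn$. Taking $f(I)=n^{\min\{|I|,N-1\}}$ gives plants among which a saving of order $n$ appears only when all $N$ are present.

One might hope to describe the information that a supervisor needs by a random variable for each module, so that joint memory corresponds to joint entropy $H$. This is impossible, even approximately.

**Corollary 3.** For every $\kappa\ge1$ there are independent terminating modules for which no jointly distributed random variables $(\zeta_i)$ satisfy
$$H(\zeta_I)\le\log_2\mu(I)\le\kappa H(\zeta_I)\qquad\text{for all nonempty }I,$$
where $\zeta_I=(\zeta_i)_{i\in I}$. $\Box$

Proof: Choose an integer $k>2\kappa$, and identify $[N]$ with the $N=2^k-1$ nonzero vectors of $\mathbb F_2^k$. For $a\ne0$, put $I_a=\{x\mid\langle a,x\rangle=1\}$. Let $g(I)$ be the least number of these sets that cover $I$, and apply Theorem 3 to $f=n^g$. We have $g(I_a)=1$. Also $g([N])=k$, since fewer than $k$ linear forms have a common nonzero zero.

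Shearer's inequality [17] states that if each index lies in at least $t$ sets of a family, then $tH(\zeta_{[N]})$ is at most the sum of the entropies over the family. Each index lies in more than half of the sets $I_a$, so $H(\zeta_{[N]})\le2\max_aH(\zeta_{I_a})$. The assumed inequalities would give
$$k\log_2n\le2\kappa\,(\log_2n+N\log_29),$$
which is false for large $n$. $\blacksquare$

## VI. Conclusions

We have studied how the minimum size of a non-marking supervisor behaves when independent plants are composed. The sizes multiply exactly if all components but one are resettable. Reversibility does not suffice: two copies of a reversible plant can be supervised with the memory of one, up to a polylogarithmic factor in the number of states. For terminating plants, every monotone submultiplicative pattern of sizes occurs, up to a constant factor per plant. In general, therefore, the reduction rate of a composite system is not determined by the minimum supervisors of its components, nor even by the families of all their control covers.

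Two questions remain open. The alphabet in Theorem 2 grows with $p$, and we do not know whether the same collapse occurs over a fixed alphabet. Also, pairing the copies in Theorem 2 supervises $N$ reversible plants with $p^{\lceil N/2\rceil}$ states. We do not know whether reversible plants can asymptotically save more than half of their memory.
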